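# Regret and Cold-Start Guarantees for Hybrid Content and Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recommendation systems routinely combine item content with collaborative filtering, chiefly to shorten the cold start. We determine how much this can help in the online model of Bresler, Shah and Voloch, where each of $N$ users may receive an item only once. Content is tied to item similarity by an unknown encoder from an arbitrary class of size $e^D$, and users' tastes have no parametric form. If the items form $q$ clusters and the right encoder narrows an item down to $s$ of them, the minimax cold-start time is
$$1+\frac sN+\min\Big\{\frac qN,\sqrt{\frac{qD}{N}}\Big\}.$$
If the right encoder locates items in $d$ dimensions, the minimax regret per user after $T$ rounds is
$$1+\frac DN+T^{\frac{d-1}{d+1}}\Big(\frac DN\Big)^{\frac1{d+1}}.$$
Both formulas hold up to logarithmic factors once $D$ is at least logarithmic, the first for $\max\{D,s/N\}\lesssim N$ and the second for $T\ge D$. The lower bounds cover algorithms that combine content and ratings in any adaptive way.

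## 1 Introduction

A recommendation system has two ways to decide that items are alike: it can read their descriptions, or it can check whether the same people enjoy them. The first is content filtering and the second is collaborative filtering (CF). Descriptions are available at once, but it is not known in advance which of their features matter. Ratings are relevant, but collecting them requires bad recommendations. Hybrid systems use both [2].

Bresler, Shah and Voloch [1] proved regret and cold-start guarantees for item-item CF. They closed by asking for an analysis of hybrid algorithms, in which content supplies prior information about item similarity. We give such an analysis for both of their objectives, with matching lower bounds.

### 1.1 Model

There are $N$ users and an infinite supply of items. Item $i$ has *content* $x_i\in\mathcal X$ and *type* $L_{\cdot,i}\in\{-1,+1\}^N$, where $L_{u,i}=+1$ means that $u$ likes $i$. The pairs (content, type) are i.i.d. with an unknown law $\mu$. At step $t$ a uniformly random user $U_t$ arrives. The algorithm recommends an item $I_t$ that she has not received before, and observes $L_{U_t,I_t}$. A *round* is $N$ steps. Apart from content, this is the model of [1].

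The algorithm may *inspect* new items, seeing their content but not their type. It knows the marginal law of content. It is also given a finite class $\mathcal H$ of *encoders* $h:\mathcal X\to\{1,\dots,q_h\}$, with $\ln|\mathcal H|\le D$ and $D\ge1$. For example, $\mathcal H$ may consist of all networks of one architecture whose weights fit in $D$ bits. The level sets of an encoder are its *cells*.

### 1.2 Performance measure

Regret counts the disliked recommendations per user:
$$\mathcal R(T)=\frac1N\sum_{t=1}^{NT}\mathbf 1\{L_{U_t,I_t}=-1\}.$$
Throughout, each user likes at least a fraction $\nu$ of the items. The constants $c,C>0$ depend only on $\nu$. The notation $\widetilde\Theta$ hides such constants and polylogarithmic factors.

### 1.3 Main results

The precise statements are in Section 5.

#### 1.3.1 Cold-start time

Following [1], $T_{\rm cold}$ is the least $T+\Gamma$, with $T,\Gamma\ge0$, such that $\mathbb E[\mathcal R(T+\Delta)-\mathcal R(T)]\le0.1\Delta$ for all $\Delta>\Gamma$.

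**Our results:** Suppose the items form $q$ clusters, and some encoder has at most $s$ clusters in each cell. Theorems 5.1 and 5.2 show that the minimax cold-start time is
$$\widetilde\Theta\Big(1+\frac sN+\min\Big\{\frac qN,\sqrt{\frac{qD}N}\Big\}\Big).$$
One might expect $N$ users to share the cost of learning $D$ bits, which would give $D/N$. In fact the cost is the *geometric mean* of $D$ and the cold-start time $q/N$ of pure CF. If $D\ge q/N$, the presence of a perfect encoder in $\mathcal H$ is worth at most a logarithmic factor in the worst case.

#### 1.3.2 Improving accuracy

The second objective is that bad recommendations become rarer over time.

**Our results:** Theorem 5.3 bounds the regret of one algorithm in terms of the best encoder, for every $\mu$ and every $\mathcal H$. When content locates items in $d\ge1$ dimensions and $T\ge D$, Theorem 5.4 shows that this algorithm is minimax optimal, with regret
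$$\widetilde\Theta\Big(1+\frac DN+T\Big(\frac{D}{NT^2}\Big)^{1/(d+1)}\Big).$$

*Remark.* Both results are governed by $NT^2$, the number of pairs of ratings given by a common user, rather than by the number $NT$ of ratings.

### 1.4 Related Work

Without content, [1] obtains regret $\widetilde O(T^{(d+1)/(d+2)})$ in doubling dimension $d$ up to a horizon depending on $N$, and shows that regret is eventually linear. For $q$ equally likely item types and random preferences, Bresler and Karzand [3] determine the regret up to logarithms. The cold-start scale $q/N$ is theirs, as is the idea of clustering only part of the item space. Karzand and Bresler [4] add user types, and Pasteris et al. [5] treat adversarial arrivals. None of these models has item features.

Guarantees with side information exist for offline low-rank completion [6] and for online matrix prediction [7], where the algorithm does not choose the entries. Bandits with a known metric are treated in [8], and with a metric learned from repeated pulls in [9]. Learning an encoder shared by many users is a form of multi-task representation learning [10], studied for linear bandits in [11].

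The closest statistical ideas are those of Aliakbarpour et al. [12], who learn a representation from small sets of inconsistent examples, and of Kong and Valiant [13], who estimate unexplained variance with a sample of size about the square root of the dimension. Both use passive samples. Here the samples are the recommendations, so exploration must itself become nearly free of mistakes. A lower bound must also handle the adaptive reuse of items across users.

We also use collision counting [14], an objective resembling the alignment and uniformity criterion of contrastive learning [15], and a union bound in the style of sample compression [16].

## 2 Structure in Data

### 2.1 Need for a limit on inspection

With unlimited inspection, an algorithm could search for items on which all $e^D$ encoders agree, and would never have to learn which one is right. We exclude this with a very generous limit. An algorithm is *admissible* if the expected number of items it draws in its first $t$ steps is at most $t\exp(e^{D/5})$.

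Our first algorithm draws polynomially many items and our second quasi-polynomially many. Both are admissible in the ranges of $D$ covered by the lower bounds.

### 2.2 Clusters and distortion

Let $\gamma_{ij}$ be the fraction of users who disagree on items $i$ and $j$. The *distortion* of an encoder is $\gamma(h)=\mathbb E\gamma_{IJ}$, where $I\sim\mu$ and $J$ is drawn from $\mu$ conditioned on the cell of $I$. We always assume the following.

**(B1)** Each user likes a random item with probability at least $\nu$, where $0<\nu\le1/4$.

For the cold start, put $\varepsilon=10^{-10}\nu^2$. We have not optimized constants.

**(B2)** Up to a null set, the items can be partitioned into at most $q$ clusters of $\gamma$-diameter at most $\varepsilon$. For some $h^*\in\mathcal H$, each cell of $h^*$ is a union of at most $s\le q$ clusters.

Clusters may have arbitrary masses and need not be separated. Doubling dimension $d$ implies (B2) for the constant encoder, with $s=q=O(1/\varepsilon)^d$. At the other extreme, $s=1$ means that content determines the cluster.

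For the regret rate, fix $d\ge1$.

**(B3)** For each $r\in[1/T,1]$, some $h\in\mathcal H$ has $\gamma(h)\le r$ and $q_h\le(2/r)^d$.

This holds if $\gamma_{ij}\le\|\phi(x_i)-\phi(x_j)\|_\infty$ for an unknown embedding $\phi:\mathcal X\to[0,1]^d$ in a finite class. Take $\mathcal H$ to be the dyadic roundings of that class.

## 3 Hybrid collaborative filtering algorithm

The algorithm HYBRID-CF uses ratings to find similar pairs of items. It fits an encoder to those pairs and then runs item-item CF inside one cell. It knows $\nu,q,s$ and $D$.

Its parameters, for a large constant $C$, are
$$\alpha=\frac\nu{200},\qquad m=\Big\lceil\frac{4\ln(Nq)}{\varepsilon^2}\Big\rceil,\qquad J=\Big\lceil\frac{100}\alpha\Big\rceil,$$
$$b_1=\max\{2,\lceil\sqrt{CqD/N}\rceil\},\qquad b_2=\max\{2,\lceil Cms/N\rceil\},\qquad b=\max\{b_1,b_2\},$$
$$T_1=3200Jmb,\qquad W=\lceil8T_1/\alpha\rceil.$$

**Balancing.** Give each item an independent uniform tag in $[0,1]$. For $h\in\mathcal H$, arrange its cells as consecutive intervals of $[0,1]$, with lengths equal to their masses. Use the tag to place an item uniformly in the interval of its cell. Cutting $[0,1]$ into $Q=\lceil q/s\rceil$ equal parts defines an encoder $\bar h$ whose cells all have mass $1/Q$.

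**Comparing.** The algorithm keeps a set $V$ of unserved users. Let $\rho_i=|\{u\in V:L_{u,i}=1\}|/N$.

The subroutine COMPARE takes $N$ batches of at most $2b$ items each. It assigns each batch a panel of $m$ independent uniform users. For $8mb$ rounds, each arriving user receives an item she has not yet rated from one of her batches, or a new item if none remains. Panel averages give estimates $\hat\gamma_{ij}$ and $\hat\rho_i$ within each batch.

A pair is *$a$-close* if $\gamma_{ij}\le a\varepsilon$ and $\rho_i,\rho_j\ge\alpha-a\varepsilon$. It is *$a$-linked* if the estimates satisfy these inequalities.

> **HYBRID-CF**
>
> Start with all users in $V$. While $|V|\ge N/100$, run the following stage, at most $J$ times.
>
> 1. **Learn an encoder.** COMPARE $N$ batches of $b_1$ new items. A batch is a *hit* for $h$ if it contains a 2-linked pair in one cell of $\bar h$. Choose the encoder with the most hits, and choose one of its hits uniformly. Let $\mathcal C$ be the cell of such a pair in that batch.
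> 2. **Find pivots.** COMPARE $N$ batches of $b_2$ new items from $\mathcal C$. From each of the first $b_2$ batches containing a 7-linked pair, take the first member of the first such pair as a *pivot*.
> 3. **Fill blocks.** COMPARE $N$ batches, each consisting of the pivots and $b$ new items from $\mathcal C$. Attach each new item, if possible, to one pivot at estimated distance at most $17\varepsilon$. Keep $W$ attached items.
> 4. **Assign lists.** Spend $8mb$ rounds having everyone rate the pivots. The list of $u\in V$ consists of the kept items whose pivots she likes. If it has at least $2T_1$ items, she keeps it and leaves $V$.
>
> Abandon a stage if it has no hit, too few pivots, or too few attached items.
>
> Until round $T_1$, recommend unrated items from each user's list, or new items if she has none. Then restart.

If $D>q/N$, set $s=q$ and $b_1=2$, and replace Step 1 by taking $\mathcal C$ to be the whole space.

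## 4 Refine: learning while exploiting

Repeated exploration from the whole population would prevent the optimal regret rate. The algorithm REFINE instead learns each encoder from the recommendations made with the previous ones.

It knows $\nu$ and the horizon $T\ge2$; doubling removes the need to know $T$. It ignores encoders with $q_h>NT^2$. Set
$$\bar\tau=\lceil\log_2T\rceil,\quad k=\Big\lceil\frac{4\ln T}\nu\Big\rceil,\quad\delta=\frac\nu{4\bar\tau},\quad m'=\Big\lceil\frac{64}\nu\ln(k\bar\tau T)\Big\rceil,\quad z=D+\ln(2T).$$

The algorithm maintains blocks $P_1,\dots,P_k\subseteq\mathcal X$, which may overlap. To recommend from $P_j$, it inspects new items until one has content in $P_j$. A cell $A$ of $h$ is *heavy in $P_j$* if $\mu(A\mid P_j)\ge\delta/q_h$.

> **REFINE**
>
> Set every $P_j=\mathcal X$ and subscribe every user to every block. For epochs $\tau=1,\dots,\bar\tau$:
>
> 1. **Check.** For $km'$ rounds, recommend at each step from a uniformly random block. Unsubscribe $u$ from $j$ if she liked fewer than $3\nu m'/8$ of these items from $P_j$.
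> 2. **Serve.** For $T_\tau=2^\tau$ rounds, recommend from a uniformly random subscription of the arriving user.
> 3. **Fit.** Choose $h_\tau$ minimizing $\hat G(h)+z\,a(h)$, defined below.
> 4. **Shrink.** Independently for each unretired $j$, draw a cell $A$ of $h_\tau$ with probability $\mu(A\mid P_j)$, and replace $P_j$ by $P_j\cap A$. If $A$ was not heavy, retire the block and cancel its subscriptions.
>
> When the chosen block is retired, or there is no subscription to choose, recommend any new item.

To define the score of $h$, consider the $n=NT_\tau$ Serve steps. Sort them into *bins* $(u,j,A)$, where $u$ subscribes to $j$ and $A$ is a cell of $h$ that is heavy in $P_j$. Ignore the other steps. If $u$ has $k_u$ subscriptions, this bin has the known probability $w=\mu(A\mid P_j)/(Nk_u)$. Split it at random into $\lceil nw\rceil$ equally likely bins.

For each resulting bin $\beta$, with probability $w_\beta$, let $Y_\beta$ indicate that it received at least two steps and that its first two ratings differ. Put
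$$\hat G(h)=\sum_\beta\frac{w_\beta\,Y_\beta}{\mathbb P(\mathrm{Bin}(n,w_\beta)\ge2)},\qquad a(h)=\frac{22}{NT_\tau}+\frac{11kq_h}{\delta NT_\tau^2}.$$

An unretired block has mass at least $(\delta/(NT^2))^{\bar\tau}$, which bounds the expected number of inspections.

## 5 Main Results

### 5.1 Cold-start time and regret bounds

**Theorem 5.1 (Cold-start upper bound).** *Assume (B1) and (B2). Let $\ell=\ln(2Nq)$, and suppose $\max\{D,s/N\}\le cN/\ell^2$. Then HYBRID-CF has*
$$T_{\rm cold}\le C\ell^2\Big(1+\frac sN+\min\Big\{\frac qN,\sqrt{\frac{qD}N}\Big\}\Big).$$

An *instance* consists of $\mathcal X$, $\mathcal H$ and $\mu$.

**Theorem 5.2 (Cold-start lower bound).** *Let $q\ge2$, $1\le s\le q$ and $D\ge C\ln(Nq)$. Every admissible algorithm has an instance satisfying (B1) and (B2) on which*
$$1+T_{\rm cold}\ge c\Big(\frac sN+\min\Big\{\frac qN,\sqrt{\frac{qD}{N\ln q}}\Big\}\Big).$$

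The next bound requires no structural assumption on the items.

**Theorem 5.3 (Regret upper bound).** *Under (B1), REFINE satisfies*
$$\mathbb E\mathcal R(T)=O\big(\nu^{-4}\ln^5(2T)\big)\cdot\Big(1+\frac DN+\max_{1\le S\le T}\min\Big\{S,\ \min_{h\in\mathcal H}\Big[S\gamma(h)+\frac{q_hD}{NS}\Big]\Big\}\Big).$$

**Theorem 5.4 (Minimax regret).** *Let $d\ge1$, let $T\ge2$ be an integer, and suppose $C\ln(NT)\le D\le T$. Put*
$$\Phi=1+\frac DN+T^{\frac{d-1}{d+1}}\Big(\frac DN\Big)^{\frac1{d+1}}.$$
*Over instances satisfying (B1) and (B3), the minimax expected regret of admissible algorithms lies between $c\Phi/\sqrt{\ln(NT)}$ and $C\Phi\ln^5(2T)$.*

### 5.2 Comparison with pure CF and pure content filtering

Take $s=1$, and suppose $D\le q/N$ in the range of Theorems 5.1 and 5.2. Ignoring content costs at least order $q/N$ rounds, by the case $s=q$ of the lower-bound construction. A user learning from content alone is the case $N=1$, and needs about $\sqrt{qD}$ rounds or more. The hybrid needs about $\sqrt{qD/N}$, which can be polynomially smaller than both.

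There is also a separation in regret. Under (B3), an algorithm that ignores content has worst-case regret $\Omega\big(T(NT)^{-1/(d+1)}\big)$ whenever this expression exceeds $C(1+T/N)$; see Appendix C. Comparing with Theorem 5.4, content acts like multiplying the number of users by $T/D$.

## 6 Discussion

The two sources of information have distinct roles. Ratings identify the encoder, the encoder proposes similar items, and CF resolves what the encoder cannot. When content determines similarity as in (B3), reusing items gains at most logarithmic factors in the worst case, since REFINE never recommends an item twice, even to different users.

Our algorithms search over $\mathcal H$, and we make no claim of computational efficiency. Ratings are noiseless, as in [1]. The hard instances for Theorem 5.4 satisfy (B3) but need not have doubling dimension $d$. Finally, for partially informative content we have determined the cold-start time but not the whole regret curve.

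## A Correctness of HYBRID-CF

Choose the constant $C$ of Section 3 large, and then the constant $c$ of Theorem 5.1 small. Then $N$ is large, $b_1\le2\sqrt q$, $b_2\le2\sqrt s$ and $s\le N^2$. These bounds also hold after setting $s=q$ in the case $D>q/N$.

Call a batch *accurate* if all its estimates have error at most $\varepsilon$. By Hoeffding's inequality, a batch is inaccurate with probability at most $32q\,e^{-2m\varepsilon^2}\le N^{-4}$. In an accurate batch,
$$a\text{-close}\ \Longrightarrow\ (a+1)\text{-linked}\ \Longrightarrow\ (a+2)\text{-close}.$$

Except with probability $N(e^{-m/3}+e^{-mb})$, every user belongs to at most $2m$ panels in a call and arrives at least $4mb$ times. All requested ratings are then collected, and the same holds in Step 4. We analyze the run in which they are always collected, and account for the exception at the end.

### A.1 Learning the encoder

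**Lemma A.1.** *Suppose disjoint sets have masses $w_j$ with $\sum w_j^2\ge\pi$. If $n\ge2$ and $n^2\pi\le4$, then two of $n$ independent draws fall in a common set with probability at least $n^2\pi/40$.*

*Proof.* Let $X$ count the colliding pairs, and let $\lambda=\mathbb EX\ge n^2\sum w_j^2/4$. Separating identical, disjoint and overlapping pairs gives
$$\mathbb EX^2\le\lambda+\lambda^2+n^3\sum w_j^3\le\lambda+\lambda^2+8\lambda^{3/2}.$$
Hence $\mathbb P(X>0)\ge\lambda^2/\mathbb EX^2\ge\min\{\lambda,1\}/10$. ∎

Put $\eta=\alpha^2/1000$. A cell is *rich* if two independent items from it are 3-close with probability at least $\eta/s$, and *poor* otherwise. The next two lemmas are conditional on the history before the step in question.

**Lemma A.2.** *The cell $\mathcal C$ is rich with probability at least $0.49$.*

*Proof.* Since $|V|\ge N/100$, (B1) gives $\mathbb E\rho_I\ge2\alpha$. So the items with $\rho_i\ge\alpha$ have mass at least $\alpha$. If Step 1 is skipped, Cauchy–Schwarz over the $q$ clusters shows that the whole space is rich.

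Otherwise, intersect the clusters with the cells of $\bar h^*$. Each of the $Q-1$ cuts adds at most $s$ pieces, so there are at most $2q$ pieces. Restrict them to items with $\rho_i\ge\alpha$. Their squared masses sum to at least $\alpha^2/(2q)$, and any two items in one piece are 1-close.

By Lemma A.1, the expected number of batches containing such a pair is at least
$$\kappa=\frac{N\alpha^2b_1^2}{80q}\ge100D.$$
There are at least $\kappa/2$ such batches except with probability $e^{-\kappa/8}$.

Now fix any $h$. Two random items are 3-close and share a poor cell of $\bar h$ with probability at most $Q\cdot Q^{-2}\eta/s\le\eta/q$. The expected number of batches containing such a pair is at most $Nb_1^2\eta/(2q)=\kappa/25$. Except with probability $e^D2^{-\kappa/4}$, there are fewer than $\kappa/4$ of these batches for every $h$.

On these events, and if all batches are accurate, the chosen encoder has at least $\kappa/2$ hits. Fewer than half of them can lead to a poor cell. The excluded events have total probability below $0.01$. ∎

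### A.2 Finding pivots

A rich cell need not have a small cover, because the chosen encoder need not be $h^*$. Taking pivots from linked pairs deals with this. Let $\mu'$ be the law of an item from $\mathcal C$, and put $v=\eta/(1000s)$.

**Lemma A.3.** *Suppose $\mathcal C$ is rich. With probability at least $0.49$, Step 2 finds $b_2$ pivots, and the union of their $16\varepsilon$-balls has $\mu'$-mass at least $b_2v/2$.*

*Proof.* Consider the finitely many types with $\rho\ge\alpha-3\varepsilon$. Repeatedly choose the remaining type whose $3\varepsilon$-ball has the largest remaining mass, and remove the remaining part $A$ of that ball. This removes 3-close pairs of total mass at most $2\mu'(A)^2$. The removed sets therefore satisfy $\sum\mu'(A)^2\ge\eta/(2s)$, and two items in one such set are 6-close.

Put $p_0=b_2^2\eta/(100s)$, so that $N^{-4}\le p_0/10$. By Lemma A.1, a batch contains a 7-linked pair with probability at least $b_2^2\eta/(80s)-N^{-4}\ge p_0$. Since $Np_0\ge100b_2$, enough pivots are found with probability at least $0.99$.

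The batches, together with their panels, are i.i.d. Extend them to an infinite sequence. The successive pivots are then i.i.d. with some law $\sigma$. For any set $F$ of types, a union bound over a batch gives
$$\sigma(F)\le b_2\mu'(F)/p_0.$$
In particular, $\sigma(F)\le1/4$ if $\mu'(F)<b_2v/2$.

Call an item *weak* if its $8\varepsilon$-ball has mass below $v$. A pivot from an accurate batch has another item of that batch within $8\varepsilon$. Hence
$$\sigma(\text{weak})\le(b_2^2v+N^{-4})/p_0\le1/4.$$

As long as the $16\varepsilon$-balls of the earlier pivots cover mass less than $b_2v/2$, the next pivot lies outside them and is not weak with probability at least $1/2$. Pivots of this kind have disjoint $8\varepsilon$-balls, each of mass at least $v$. Since $\mathbb P(\mathrm{Bin}(b_2,1/2)\ge b_2/2)\ge1/2$, the required mass is reached with probability at least $1/2$. ∎

### A.3 Proof of Theorem 5.1

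Suppose the conclusion of Lemma A.3 holds. The expected number of new items in Step 3 within $16\varepsilon$ of a pivot is at least $Nbb_2v/2$. This is at least $2W$, because $b_2\ge Cms/N$ and $W/(mb)$ is bounded in terms of $\nu$ alone. So Step 3 succeeds with probability at least $0.98$, and each stage is completed with conditional probability at least $1/5$.

If all batches are accurate, every pivot has $\rho\ge\alpha-8\varepsilon\ge\alpha/2$. The lists in a completed stage then have total size at least $\alpha NW/2$. Each has size at most $W$, so at least $\alpha N/4$ of them have size at least $\alpha W/4\ge2T_1$. Thus at most $4/\alpha$ stages are completed.

If $V$ is still large at the end, then $J$ stages were attempted and at most $4/\alpha$ were completed. By comparison with $\mathrm{Bin}(J,1/5)$, this has probability below $0.001$.

Each of the following contributes at most $0.01T_1$ to $\mathbb E\mathcal R(T_1)$.

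1. Runs with missing ratings, an inaccurate batch, or $|V|\ge N/100$ at the end.
2. The stages themselves, which last at most $32Jmb$ rounds.
3. The fewer than $N/100$ users left in $V$.
4. Disliked items on lists. A kept item is within $18\varepsilon$ of its pivot, so these cost at most $18\varepsilon W\cdot4/\alpha$ per user on average.
5. Exhausted lists. If a user arrives $X$ times, this costs at most $\mathbb E(X-2T_1)_+\le\mathrm{Var}(X)/(4T_1)\le1/4$.

Thus $\mathbb E\mathcal R(T_1)\le0.05T_1$. With restarts, for every $\Delta\ge T_1$,
$$\mathbb E\mathcal R(\Delta)\le0.05T_1\lceil\Delta/T_1\rceil\le0.1\Delta.$$
So $T_{\rm cold}\le T_1$. Substituting $m$ and $b$ proves the theorem. ∎

## B Correctness of REFINE

Let $p_u(P)$ be the probability that $u$ likes an item from $P$, and let $g(p)=2p(1-p)$. For the Serve period of epoch $\tau$, define
$$G_\tau(h)=\sum_{(u,j)\text{ subscribed}}\frac1{Nk_u}\sum_{A\text{ heavy in }P_j}\mu(A\mid P_j)\,g\big(p_u(P_j\cap A)\big).$$

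**Lemma B.1.** *For each fixed encoder $h$ that is not ignored,*
$$\mathbb EG_\tau(h_\tau)\le4\,\mathbb EG_\tau(h)+4z\,a(h)+1/T.$$

*Proof.* Condition on the history before Serve, so that its $n$ steps are i.i.d. Fix an encoder and write $G,\hat G,a$ for its three quantities. After splitting,
$$\min\Big\{\frac1{2n},\frac\delta{Nkq_h}\Big\}\le w_\beta\le\frac1n.$$
Let $n_\beta$ be the number of steps in bin $\beta$. Then
$$\pi_\beta:=\mathbb P(n_\beta\ge2)\ge\binom n2w_\beta^2(1-w_\beta)^{n-2}\ge n^2w_\beta^2/11.$$
So the weights $a_\beta=w_\beta/\pi_\beta$ are at most $a$.

Given the bins of all steps, the ratings are independent. Two ratings in bin $\beta$ differ with probability $g_\beta=g(p_u(P_j\cap A))$, and $G=\sum w_\beta g_\beta$. Negative association (Appendix D) gives, for every real $\lambda$,
$$\mathbb Ee^{\lambda\hat G}=\mathbb E\prod_\beta\big(1+\mathbf 1\{n_\beta\ge2\}g_\beta(e^{\lambda a_\beta}-1)\big)\le\exp\sum_\beta\pi_\beta g_\beta(e^{\lambda a_\beta}-1).$$

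Take $\lambda=\pm1/a$, and use $e^x-1\le2x$ and $e^{-x}-1\le-x/2$ on $[0,1]$. Markov's inequality and a union bound show that, with probability at least $1-1/T$, every encoder satisfies
$$G/2-za\le\hat G\le2G+za.$$
On that event,
$$G_\tau(h_\tau)\le2\big(\hat G(h_\tau)+za(h_\tau)\big)\le2\big(\hat G(h)+za(h)\big)\le4G_\tau(h)+4za(h).$$
Otherwise use $G_\tau\le1$. ∎

The next lemma shows that earlier choices of encoder, right or wrong, do not spoil a good one.

**Lemma B.2.** *For every fixed $h$ and $\tau$, $\mathbb EG_\tau(h)\le k\gamma(h)$.*

*Proof.* Summing over all cells $A$ of $h$, define
$$F(P)=\frac1N\sum_u\sum_A\mu(A\mid P)\,g\big(p_u(P\cap A)\big).$$
Then $F(\mathcal X)=\gamma(h)$ and $G_\tau(h)\le\sum_jF(P_j)$. By concavity of $g$, any partition of $P$ into sets $P'$ satisfies $\sum\mu(P'\mid P)F(P')\le F(P)$. So each $F(P_j)$ is a supermartingale, however the encoders $h_\tau$ are chosen. ∎

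**Lemma B.3.** *Fix a user $u$. With probability at least $1-2/T$, in every Serve period she has a subscription, and all her subscriptions have $p_u(P_j)\ge\nu/4$.*

*Proof.* Say that block $j$ has *failed* once it is retired or has $p_u(P_j)<\nu/2$. After $\tau$ Shrink steps, set $\varphi_j=1$ if it has failed, and otherwise
$$\varphi_j=\frac{1-p_u(P_j)}{1-\nu/2}+\delta(\bar\tau-\tau).$$
Shrinking preserves the mean of $p_u(P_j)$ and retires the block with probability at most $\delta$. When $p_u(P_j)<\nu/2$, the displayed fraction already exceeds one. Hence $\varphi_j$ is a nonnegative supermartingale, with initial value at most $1-\nu/4$.

The blocks shrink independently given the history, so $\prod_j\varphi_j$ is also a supermartingale. All blocks therefore fail with probability at most $(1-\nu/4)^k\le1/T$.

During Check, the number of likes by $u$ from an unretired block is binomial with mean $m'p_u(P_j)$. A check drops a block with $p_u\ge\nu/2$, or keeps one with $p_u<\nu/4$, with probability at most $e^{-\nu m'/64}$. A union bound over the $k\bar\tau$ checks adds $1/T$. ∎

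**Proof of Theorem 5.3.** The Check periods cost at most $\bar\tau km'$. The first Serve period and the exceptional events of Lemma B.3 cost $O(1)$.

For the remaining recommendations, use $1-p\le2g(p)/\nu$ for $p\ge\nu/4$. A subscription in epoch $\tau+1$ was present in epoch $\tau$, and its block shrank to a heavy cell. Its probability of being used at a step is at most $1/N$, which is at most $k$ times that probability in epoch $\tau$.

Averaging over Shrink, the remaining regret per round in epoch $\tau+1$ is at most
$$\frac{2k}\nu\,\mathbb EG_\tau(h_\tau)\le\frac{2k}\nu\Big(4k\gamma(h)+4z\,a(h)+\frac1T\Big)$$
by Lemmas B.1 and B.2. It is also at most one.

Multiply by $T_{\tau+1}=2T_\tau$, choose the best $h$ separately for each $\tau<\bar\tau$, and sum. Here $T_\tau\le T$, and the largest prefactor is of order $\bar\tau k^2(z/D)/(\nu\delta)=O(\nu^{-4}\ln^5(2T))$. Ignored encoders do not affect the stated bound, since they have $q_hD/(NS)>S$. ∎

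## C Lower Bounds and the Minimax Rate

### C.1 Few coincidences force many mistakes

Give the items random labels $\theta_i\in\{1,\dots,q\}$. Call the labels *$K$-spread* if any $2K$ distinct items take any prescribed labels with probability at most $2q^{-2K}$. By summation, the bound $2q^{-j}$ then holds for any $j\le2K$ items.

**Lemma C.1.** *Suppose the labels are $K$-spread and hidden from the algorithm. Each user dislikes each label independently with probability $r\le1/2$. If*
$$100\le K\le\tfrac1{10}\min\{T,rNT\}\qquad\text{and}\qquad rNT^2\le10^{-5}Kq,$$
*then $\mathcal R(T)\ge0.7rT$ with probability at least $0.97$.*

*Proof.* Generate preferences as they are needed, using i.i.d. Bernoulli$(r)$ coins $\xi_1,\dots,\xi_{NT}$. If a user first meets a label at step $t$, she dislikes it exactly when $\xi_t=1$.

We grow a forest on the items, initially with no edges. Step $t$ is *covered* if $U_t$ has already received an item in the component of $I_t$, and *open* otherwise. An open step is a *surprise* if $U_t$ first met the label of $I_t$ at a step $t'<t$ with $\xi_{t'}\ne\xi_t$. In that case we record $(t',t)$ and add the edge $\{I_{t'},I_t\}$.

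Each edge joins distinct components with the same label. A covered step repeats a known rating. An open step that is not a surprise has the rating given by its own coin.

*There are few surprises.* Let $Z$ count the pairs $t'<t$ with $U_{t'}=U_t$ and $\xi_{t'}\ne\xi_t$. Then $\mathbb EZ\le rNT^2$, so $Z\le10^{-3}Kq$ with probability at least $0.99$. Condition on the arrivals, the coins and the algorithm's randomness, and assume this bound. The labels are still $K$-spread.

Given the first $K$ recorded pairs, we can replay the run through the $K$th surprise without knowing the labels. At a covered step we copy the earlier rating. At a recorded step $t$ we use $\xi_{t'}$ and add the edge. At any other step we use $\xi_t$.

So each of the $\binom ZK$ possible records determines at most one forest with $K$ edges. If that record occurs, the labels are constant on the components of its forest. If the edges touch $j\le2K$ vertices, they form $j-K$ components, so this has probability at most $q^{j-K}\cdot2q^{-j}$. Therefore
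$$\mathbb P(\text{at least $K$ surprises})\le2\Big(\frac{eZ}{Kq}\Big)^K\le0.01.$$

*Few surprises force regret.* Suppose the final forest has fewer than $K$ edges. A user never receives an item twice, so a component with $j$ items accounts for at most $j-1$ of her covered steps. She therefore has fewer than $K$ covered steps, and at least $0.9NT$ steps are open overall.

Whether a step is open is determined before its coin is drawn. The coins at the first $\lceil0.9NT\rceil$ open steps, padded with new coins if necessary, are thus i.i.d. Since $rNT\ge1000$, at least $0.8rNT$ of them equal one with probability at least $0.99$. All but at most $K\le0.1rNT$ of those steps are dislikes. ∎

### C.2 Hiding the labels in content

Let $H=\lfloor e^D\rfloor-1$, and let content be uniform on $\{1,\dots,q\}^H$. The class $\mathcal H$ consists of the $H$ coordinate maps and the constant encoder. Choose a coordinate $h^*$ uniformly, and set $\theta_i=h^*(x_i)$. The law of content does not depend on $h^*$.

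**Lemma C.2.** *Suppose $100\le K\le D/(8\ln q)$, and let $M=\lfloor\exp(e^{D/4})\rfloor$. With probability at least $0.99$, the contents of the first $M$ items are such that their labels are conditionally $K$-spread.*

*Proof.* Fix $2K$ items and labels for them. The number of coordinates taking these values is $\mathrm{Bin}(H,q^{-2K})$, with mean at least $e^{3D/4}/2$. It exceeds twice its mean with probability at most $\exp(-e^{3D/4}/6)$. There are at most $(Mq)^{2K}\le\exp(De^{D/4})$ choices, and $D>500$. ∎

**Corollary C.3.** *Suppose the numerical conditions of Lemmas C.1 and C.2 hold, $NT\le e^D$ and $q\ge100N$. Every admissible algorithm has an instance of this form that satisfies (B1), in which the constant encoder has distortion at most $200r$, and on which $\mathbb E\mathcal R(T)\ge0.6rT$.*

*For algorithms that ignore content, the conditions involving $D$ are unnecessary.*

*Proof.* Modify the algorithm to recommend arbitrary new items once it has drawn $M-NT$ items. Reveal the contents of the first $M$ items to it. By Lemmas C.1 and C.2, its regret is at least $0.7rT$ with probability at least $0.96$.

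Condition (B1) fails with probability at most $Ne^{-q/8}\le0.01$. The constant encoder has mean distortion at most $2r$, so its distortion exceeds $200r$ with probability at most $0.01$. Hence some fixed choice of $h^*$ and preferences meets both requirements and gives large regret with probability at least $0.94$.

On that instance, admissibility and Markov's inequality show that the modification takes effect with probability at most $0.01$. This proves the first claim.

If content is ignored, the labels are i.i.d. uniform and Lemma C.1 applies directly. ∎

### C.3 Proof of Theorem 5.2

If $\mathbb E\mathcal R(T)\ge0.3T$, then $T_{\rm cold}\ge T/5$. Indeed, when $T_{\rm cold}<T$, its definition gives $\mathbb E\mathcal R(T)\le T_{\rm cold}+0.1T$.

Apply Corollary C.3 with $r=1/2$ and
$$T=\Big\lfloor c\min\Big\{\frac qN,\sqrt{\frac{qD}{N\ln q}}\Big\}\Big\rfloor,\qquad K=\Big\lfloor\min\Big\{\frac T{20},\frac D{8\ln q}\Big\}\Big\rfloor.$$
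If $T<2000$, this term of the theorem is bounded by a constant. Otherwise all conditions hold for small $c$. The instance satisfies (B2) with one cluster in each cell of $h^*$, and it gives $T_{\rm cold}\ge T/5$.

For the term $s/N$, use $s$ i.i.d. uniform labels, constant content and the constant encoder. This also satisfies (B2). Apply the content-free case with $T=\lfloor cs/N\rfloor$ and $K=\lfloor T/20\rfloor$. The worse of the two instances proves the theorem. ∎

### C.4 Proof of Theorem 5.4

*Upper bound.* For $1\le S\le T$, put $r_S=(D/(NS^2))^{1/(d+1)}$. If $2r_S>1$, then $S<2Sr_S$. Otherwise (B3), at scale $\max\{2r_S,1/T\}$, supplies an encoder with
$$S\gamma(h)+\frac{q_hD}{NS}\le1+3Sr_S.$$
Since $d\ge1$, $Sr_S$ is nondecreasing in $S$. Theorem 5.3 gives the bound.

For the lower bound we treat the three terms of $\Phi$ separately.

*The constant term.* Use two equally likely labels, visible in the content, and let each user like one of them at random. Each user's first recommendation is disliked with probability $1/2$. So $\mathbb E\mathcal R(T)\ge(1-1/e)/2$.

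*The term $D/N$.* Use Section C.2 with $q=2$ and $K=\lfloor D/8\rfloor$, and let everyone like only the first label. Then (B1) and (B3) hold. Truncate the algorithm as in Corollary C.3. Fix the arrivals, its randomness, and contents satisfying Lemma C.2.

At least $T\ge2K$ distinct items are recommended. A sequence of labels for the first $2K$ of them determines which items they are, so each sequence has probability at most $2\cdot2^{-2K}$. Except with probability $2e^{-K/4}$, at least $K/2$ of these items are disliked. The expected regret is therefore at least $cD/N$.

*The main term.* Set
$$K=\Big\lfloor\frac D{24\ln(NT)}\Big\rfloor,\qquad r_0=\Big(\frac{K}{1000NT^2}\Big)^{\frac1{d+1}},\qquad q=\lceil r_0^{-d}\rceil,\qquad r=\frac{r_0}{200}.$$
It suffices to prove regret at least $cr_0T$. If $r_0T<\max\{1,2000K/N\}$, the two preceding bounds already do so.

Otherwise $100\le K\le\min\{T,rNT\}/10$. The identity $r_0^{-d}=1000r_0NT^2/K$ gives
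$$100N\le q\le(NT)^3\qquad\text{and}\qquad rNT^2\le10^{-5}Kq.$$
Corollary C.3 therefore gives an instance with regret at least $0.6rT$.

This instance satisfies (B3). At scales at least $r_0$, use the constant encoder. At smaller scales use $h^*$, which has zero distortion and $q\le(2/r_0)^d$ cells. ∎

For an algorithm that ignores content, the last argument permits $K=\lfloor T/10\rfloor$. This gives the regret bound used in Section 5.2.

## D Tail Bounds

Let $X$ be a sum of $n$ independent variables in $[0,1]$, and let $\theta\ge0$. We use the standard Chernoff and Hoeffding bounds:
$$\mathbb P(X\ge(1+\theta)y)\le e^{-\theta^2y/(2+\theta)}\quad\text{if }y\ge\mathbb EX,$$
$$\mathbb P(X\le(1-\theta)y)\le e^{-\theta^2y/2}\quad\text{if }0\le y\le\mathbb EX,$$
$$\mathbb P(X\ge y)\le2^{-y}\quad\text{if }y\ge6\,\mathbb EX,$$
$$\mathbb P\big(\pm(X-\mathbb EX)\ge\theta n\big)\le e^{-2n\theta^2}.$$

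We also use the negative association of multinomial counts $(n_\beta)$ [17]. If the functions $f_\beta\ge0$ are all nondecreasing or all nonincreasing, then
$$\mathbb E\prod_\beta f_\beta(n_\beta)\le\prod_\beta\mathbb Ef_\beta(n_\beta).$$
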